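# Sharp Worst-Case Anisotropy Bounds for Spectral Bandwidth Selection in Kernel Fuzzy Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel fuzzy clustering may return the uniform solution, in which every object belongs equally to every cluster. Costa and Thompson guard against this by choosing one bandwidth per variable so that the leading eigenvalue of a normalised Gram matrix reaches a threshold $\tau$. The ratio of the largest to the smallest bandwidth is capped by an anisotropy bound $\alpha$, whose theoretical selection they leave open. For $0<\tau\le 1/2$, we determine how large $\alpha$ must be for such bandwidths to exist on every finite, non-constant data set with $p$ variables. For sums of Gaussian kernels, the answer is $\max\{1,\tau p\}$ up to absolute constants. For products of Gaussian kernels and fixed $\tau$, there is a transition at $\tau_0=0.3443\ldots$. Above $\tau_0$ the answer has order $p$. Below $\tau_0$ it is $p^{\gamma(\tau)+o(1)}$, with an explicit exponent strictly between $1/2$ and $1$. Positive stable laws supply both the extremal data and the bandwidths in the matching guarantee. As a consequence, with the product kernel the complementary root fuzzifier needs linear anisotropy in the worst case for two clusters, and sublinear anisotropy for three or more.

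**Keywords:** Fuzzy clustering, kernel functions, bandwidth selection, anisotropy, stable laws, lower bounds

## 1. Introduction

Fuzzy clustering divides $n$ objects, each described by $p$ variables, among $c$ clusters, and lets every object spread its membership over several of them. The best-known method, Fuzzy $c$-Means (FCM) [1], has a degenerate outcome in which all memberships equal $1/c$. This *uniform solution* is especially common when $p$ is large [2].

Yu et al. [3] showed that the local stability of the uniform solution in FCM is decided by the leading eigenvalue of a matrix built from the directions of the centred observations. Costa and Thompson [4] extended this criterion to general fuzzifier functions and to Kernel Fuzzy Relational Clustering (KFRC), where the matrix depends on the kernel bandwidths. They call the bandwidths *feasible* if its leading eigenvalue reaches a threshold $\tau$ set by the fuzzifier function. An unrestricted search may smooth out all variables but one, so they cap the ratio between bandwidths at $\alpha$ and suggest using the smallest $\alpha$ for which the search succeeds. Their theorem on $\alpha$ concerns the effective number of variables and does not involve the eigenvalue, and they list the selection of $\alpha$ as future work. We know of no earlier bound on the anisotropy needed for feasibility, and of no proof that feasible bandwidths always exist.

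The matrix in question is a mean-centred version of the one used in spherical kernel PCA [5]. Its linear counterpart, the spatial sign covariance matrix, has been studied under elliptical [6] and heavy-tailed [7] models. It is also known that Gaussian kernels behave like linear ones at large bandwidths [8, 9]. These results treat a given model or a given limit, whereas feasibility in the worst case involves all data sets and all bandwidths. The linear limit suggests that $\alpha$ of order $\sqrt p$ should be enough, as it is for the vertices of a cube. We show that this fails for every fixed positive threshold.

Our first contribution is a guarantee. For both sums and products of Gaussian kernels, an anisotropy of order $p$ makes every threshold $\tau\le1/2$ attainable on every finite, non-constant data set. Our second contribution is the sharp order, $\max\{1,\tau p\}$, of the worst-case anisotropy for the sum kernel when $\tau\le1/2$. Our third and main contribution concerns the product kernel. For fixed $1/2<\gamma<1$, we find the exact limit, as $p\to\infty$, of the largest eigenvalue that anisotropy $p^\gamma$ can guarantee. This gives the exponent of the worst-case anisotropy at every fixed $\tau\le1/2$. The lower bounds apply to any search procedure, because they exhibit data on which no feasible bandwidths exist.

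Two classical ideas enter the third result. One is that $e^{-|x|^{2\rho}}$ is a scale mixture of Gaussian functions for $0<\rho<1$ [10]. The other is that stable weights produce the same law, up to scale, from every input vector, as in stable sketches [11].

The rest of the paper proceeds as follows. Section 2 defines the problem, and Section 3 proves the general guarantee. Sections 4 and 5 treat sum and product kernels, respectively. Section 6 applies the results to common fuzzifier functions, and Section 7 concludes.

## 2. Spectral bandwidth selection

### 2.1. Feasibility and worst-case anisotropy

A *data set* $\mathbf X$ is a finite list of points of $\mathbb R^p$, possibly with repetitions, that are not all equal. Given bandwidths $\boldsymbol\theta\in\mathbb R_{>0}^p$, the sum and product kernels are

$$
k_+(x,y)=\sum_{l=1}^p e^{-(x_l-y_l)^2/(2\theta_l^2)},\qquad k_\times(x,y)=\prod_{l=1}^p e^{-(x_l-y_l)^2/(2\theta_l^2)}.
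$$

Thus each Gaussian term has height one. Let $\bar{\mathbf K}$ be the double-centred Gram matrix and $\mathbf D$ its diagonal part. We write $\lambda_1=\lambda_1(\boldsymbol\theta)$ for the leading eigenvalue of

$$
\mathbf F=\tfrac1n\,\mathbf D^{-1/2}\bar{\mathbf K}\mathbf D^{-1/2}.
$$

For a fuzzifier function $t_m$ with parameter $m$, put $\kappa=2t_m'(1/c)^2/[t_m(1/c)\,t_m''(1/c)]$. The Hessian computed in [4, Theorem 3.2 and Corollary 3.2.1] shows that the uniform solution is a saddle point if $\kappa\lambda_1>1$ and a strict local minimiser if $\kappa\lambda_1<1$. The threshold $\tau$ is the limit of $1/\kappa$ as $m$ tends to its largest value. These facts motivate the following definitions, but our proofs do not depend on them.

The *anisotropy* of $\boldsymbol\theta$ is $\max_l\theta_l/\min_l\theta_l$. We define

$$
\Lambda(\mathbf X,\alpha)=\sup\{\lambda_1(\boldsymbol\theta):\boldsymbol\theta\text{ has anisotropy at most }\alpha\},\qquad \Lambda(p,\alpha)=\inf_{\mathbf X}\Lambda(\mathbf X,\alpha),
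$$

where the infimum runs over data sets of all sizes in $\mathbb R^p$. The *worst-case anisotropy* $\alpha^*(p,\tau)$ is the infimum of those $\alpha\ge1$ for which every data set in $\mathbb R^p$ admits bandwidths of anisotropy at most $\alpha$ with $\lambda_1\ge\tau$. Hence

$$
\Lambda(p,\alpha)>\tau\implies\alpha^*(p,\tau)\le\alpha,\qquad \Lambda(p,\alpha)<\tau\implies\alpha^*(p,\tau)\ge\alpha. \tag{1}
$$

A subscript $+$ or $\times$ indicates the kernel.

### 2.2. Geometry of the feature vectors

Let $X=(X_1,\ldots,X_p)$ be an observation drawn uniformly from $\mathbf X$, and let $Y$ be an independent copy. Translating the data or multiplying them by a positive scalar does not change $\Lambda(\mathbf X,\alpha)$. We assume throughout that $\mathbb EX=0$.

Let $\phi$ be the feature map, and put $\bar\phi=\mathbb E\phi(X)$ and $Z=\phi(X)-\bar\phi$. The feature vectors lie on a sphere centred at the origin and are not all equal, so $Z$ never vanishes. The matrix $\mathbf F$ has the same non-zero eigenvalues as $\mathbb E[Z\otimes Z/\|Z\|^2]$. Therefore

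$$
\lambda_1=\max_{\|h\|=1}\mathbb E\cos^2(Z,h). \tag{2}
$$

We set a cosine to zero if one of its arguments vanishes. The difference of the orthogonal projections onto two lines has norm equal to the sine of their angle. For non-zero $z,z'$, this gives

$$
|\cos^2(z,h)-\cos^2(z',h)|\le|\sin(z,z')|\le\min\{1,\|z-z'\|/\|z\|\}. \tag{3}
$$

**Lemma 2.1.** *For every $x$, we have $\mathbb P(X=x)\le\lambda_1$. Moreover, if $\mathbb P(\|\phi(X)-\phi(0)\|\le s)\ge q>\lambda_1$, then*

$$
\|\bar\phi-\phi(0)\|\le s\,(1-\lambda_1/q)^{-1/2}.
$$

*Proof.* For the first claim, take $h$ parallel to $\phi(x)-\bar\phi$ in Expression (2). For the second, let $z=\phi(0)-\bar\phi$, which is non-zero. With probability at least $q$, we have $\|Z-z\|\le s$ and so $\sin^2(Z,z)\le s^2/\|z\|^2$. Thus $\lambda_1\ge q(1-s^2/\|z\|^2)$, which rearranges to the claim. ∎

In any dimension, we use the standard Gaussian feature map (see, e.g., [12])

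$$
\varphi(x)=e^{-\|x\|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad \langle\varphi(x),\varphi(y)\rangle=e^{-\|x-y\|^2/2}.
$$

The sum kernel has $\phi(x)=\bigoplus_l\varphi(x_l/\theta_l)$. The product kernel has $\phi(x)=\varphi(x_1/\theta_1,\ldots,x_p/\theta_p)$, and we may identify $\varphi(x,y)$ isometrically with $\varphi(x)\otimes\varphi(y)$. Regarding $x$ as a feature vector of degree $j=1$, we have

$$
\|\varphi(x)-\varphi(0)\|\le\min\{\|x\|,2\},\qquad \|\varphi(x)-\varphi(0)-x\|\le\|x\|^2. \tag{4}
$$

Both bounds follow by expanding the squared norm and using $e^{-t}\ge1-t$.

For scalar $u$, write $\varphi(u)-\varphi(0)=\varphi_{\rm o}(u)+\varphi_{\rm e}(u)$, separating odd and even degrees. Summing the series gives

$$
\zeta(u):=\|\varphi_{\rm o}(u)\|^2=\tfrac12(1-e^{-2u^2}),\qquad \|\varphi_{\rm e}(u)\|^2=(1-e^{-u^2/2})^2+\tfrac12(1-e^{-u^2})^2\le6\zeta(u)^2. \tag{5}
$$

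The two terms of $\|\varphi_{\rm e}(u)\|^2$ come from degree zero and from the positive even degrees, respectively.

## 3. Feasibility analysis

In this Section, we show that an anisotropy of order $p$ always suffices for thresholds up to $1/2$. The standard deviation is too sensitive to outliers for this purpose. We instead define the *spread* of variable $l$ as

$$
M_l=\sup_{\theta>0}\ \theta\,\|\mathbb E\varphi(X_l/\theta)-\varphi(0)\|,
$$

and put $M=\max_lM_l$. Since $M_l\le\mathbb E|X_l|$ and the data are not constant, $0<M<\infty$.

Taking the inner product with $\varphi(0)$ gives $\mathbb E[1-e^{-X_l^2/(2t^2)}]\le M/t$. We now use Markov's inequality, the bound $1-e^{-1/2}>1/3$, and the subadditivity of $y\mapsto1-e^{-y}$ to obtain

$$
\mathbb P(|X_l|>t)\le\frac{3M}{t},\qquad A:=\sup_{t>0}\,t\,\mathbb P(\|X\|>t)\le3pM. \tag{6}
$$

### 3.1. A single variable

We first need a one-variable bound that survives small perturbations. It therefore ignores observations whose feature vectors are very close to the mean.

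**Lemma 3.1.** *Let $p=1$ and $\eta=10^{-7}$. Every data set admits a bandwidth $\theta$ and a unit vector $h$ such that*

$$
\mathbb E\big[\cos^2(Z,h)\,\mathbf 1\{\|Z\|\ge\eta M/\theta\}\big]\ge0.51.
$$

*Proof.* Rescale so that $M=1$, and write $z=\varphi(0)-\bar\phi$. There are three cases.

*Case 1: $\mathbb P(|X|\ge10^{-6})\ge0.52$.* By Expression (4) and $\mathbb EX=0$, we have $\theta Z\to X$ as $\theta\to\infty$. A sufficiently large $\theta$ and a unit vector of degree one give the claim.

*Case 2: $\mathbb P(|X|\le10^{-2})\ge0.52$.* Choose $\theta$ with $\|z\|\ge1/(2\theta)$, and let $h=z/\|z\|$. When $|X|\le10^{-2}$, we have $\|Z-z\|\le0.01/\theta$. Hence $\|Z\|\ge0.49/\theta$ and $\cos^2(Z,h)\ge0.999$, which gives the claim.

*Case 3: neither condition holds.* The events $B=\{|X|<10^{-6}\}$ and $B'=\{|X|>10^{-2}\}$ then both have probability above $0.48$. Take $\theta=10^{-4}$ and $h=z/\|z\|$.

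An observation in $B'$ has kernel value below $0.01$ with the origin and with every observation in $B$. Consequently,

$$
\|z\|\ge\langle z,\varphi(0)\rangle\ge0.47,\qquad \|\bar\phi\|^2=\mathbb E\,k(X,Y)\le1-2(0.48)^2(0.99)<\tfrac9{16}.
$$

In particular, $\|Z\|\ge1/4\ge\eta/\theta$ for every observation.

On $B$ we have $\|Z-z\|\le0.01$, so $\cos^2(Z,h)\ge0.999$ and $\langle Z,h\rangle\ge0.46$. Since $\mathbb E\|Z\|^2\le1$ and $\mathbb EZ=0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[\cos^2(Z,h)\mathbf 1_{B^c}]\ge\big(\mathbb E[\langle Z,h\rangle\mathbf 1_{B^c}]\big)^2=\big(\mathbb E[\langle Z,h\rangle\mathbf 1_B]\big)^2\ge(0.48\cdot0.46)^2.
$$

The contributions of $B$ and $B^c$ add up to more than $0.52$. ∎

### 3.2. Smoothing out the remaining variables

**Theorem 3.2.** *Put $\alpha_0=3p$ for the sum kernel, and $\alpha_0=\max\{1,A/M\}\le3p$ for the product kernel. There is an absolute constant $C_0\ge1$ such that every data set satisfies*

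$$
\Lambda(\mathbf X,C_0\alpha_0)\ge0.505.
$$

*In particular, $\alpha^*(p,\tau)\le3C_0p$ for both kernels and all $\tau\le1/2$.*

*Proof.* Rescale and relabel so that $M_1=M=1$. Let $\theta$ be the bandwidth given by Lemma 3.1 for the first variable. Put $V=(X_2,\ldots,X_p)/\alpha_0$, so that $\mathbb P(\|V\|>t)\le1/t$ for all $t>0$.

For $r\ge1$, consider the bandwidths $(\theta,r\alpha_0\theta,\ldots,r\alpha_0\theta)$, and let

$$
\Delta_r=\phi(X)-\phi(X_1,0,\ldots,0).
$$

For either kernel, $\|\Delta_r\|\le\|V\|/(r\theta)$. We may assume that $\lambda_1<0.6$ at $r=1$, as otherwise there is nothing to prove. We claim that

$$
\|\mathbb E\Delta_r\|\le\frac{89+\log r}{r\theta}\qquad(r\ge1). \tag{7}
$$

For the sum kernel, the definition of the spread gives $\|\mathbb E\Delta_r\|\le\sqrt p/(r\alpha_0\theta)$, which is enough.

For the product kernel, $\Delta_r=\varphi(X_1/\theta)\otimes[\varphi(V/(r\theta))-\varphi(0)]$. Define

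$$
v=\mathbb E\big[\varphi(X_1/\theta)\otimes V\,\mathbf 1\{\|V\|\le\theta\}\big],
$$

which does not depend on $r$. Applying Expression (4) and integrating the tail bound for $V$ yields

$$
\begin{aligned}
\Big\|\mathbb E\Delta_r-\frac v{r\theta}\Big\|&\le\frac{\mathbb E[\|V\|^2\mathbf 1\{\|V\|\le\theta\}]}{r^2\theta^2}+\frac{\mathbb E[\min\{\|V\|,2r\theta\}\mathbf 1\{\|V\|>\theta\}]}{r\theta}\\
&\le\frac2{r^2\theta}+\frac{1+\log(2r)}{r\theta}\le\frac{4+\log r}{r\theta}.
\end{aligned} \tag{8}
$$

We bound $v$ by taking $r=1$. With probability at least $0.8$, we have $|X_1|\le30$ and $\|V\|\le10$, and so $\|\phi(X)-\phi(0)\|\le40/\theta$. Lemma 2.1 gives $\|\bar\phi-\phi(0)\|\le80/\theta$. As $M_1=1$, it follows that $\|\mathbb E\Delta_1\|\le81/\theta$. Expression (8) now gives $\|v\|\le85$, and hence Expression (7).

Let $Z^\circ$ be the centred version of $\phi(X_1,0,\ldots,0)$. It is an isometric copy of the random vector in Lemma 3.1, and $Z-Z^\circ=\Delta_r-\mathbb E\Delta_r$. Outside an event of probability at most $r^{-1/2}$, we have $\|V\|\le\sqrt r$ and thus $\|Z-Z^\circ\|\le91r^{-1/2}/\theta$. Lemma 3.1 and Expression (3) imply

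$$
\lambda_1\ge0.51-(1+91/\eta)\,r^{-1/2}.
$$

Taking $r=C_0$ to be a sufficiently large absolute constant completes the proof. ∎

The range of thresholds in Theorem 3.2 cannot be extended much.

**Proposition 3.3.** *For both kernels and all $p$ and $\alpha$, we have $\Lambda(p,\alpha)\le3/5$.*

*Proof.* Let $X_1$ equal $-1,0,1$ with probabilities $0.3,0.4,0.3$, and let the other variables vanish. With $u=1/\theta_1$, the centred feature vectors are $-0.6\varphi_{\rm e}(u)$ and $0.4\varphi_{\rm e}(u)\pm\varphi_{\rm o}(u)$. By symmetry, $\varphi_{\rm o}(u)$ and $\varphi_{\rm e}(u)$ are eigenvectors of $\mathbb E[Z\otimes Z/\|Z\|^2]$, and they span its range. The first has eigenvalue at most $0.6$. Expression (5) gives $\|\varphi_{\rm e}(u)\|^2\le3\zeta(u)$, so the second has eigenvalue at most $0.4+0.6\cdot0.48/1.48<0.6$. ∎

## 4. Sums of Gaussian kernels

For the sum kernel, the eigenvalue that can be guaranteed grows linearly with the anisotropy.

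**Theorem 4.1.** *For all $p\ge1$ and $\alpha\ge1$,*

$$
\frac1{1000}\min\Big\{1,\frac\alpha p\Big\}\le\Lambda_+(p,\alpha)\le\frac{56\,\alpha}p.
$$

*Proof.* *Upper bound.* Put $s=\lceil\alpha\rceil\le2\alpha$. If $s\ge p$, the bound is trivial. Otherwise, take all signed permutations of the vector

$$
(s,\underbrace{1,\ldots,1}_{s},0,\ldots,0).
$$

A random observation has entries $\pm1$ on a uniformly random $s$-element set $I$, and one further entry $\pm s$.

Fix bandwidths of anisotropy at most $\alpha$. Write $a_l=\zeta(1/\theta_l)$, $b_l=\zeta(s/\theta_l)$ and $a(I)=\sum_{l\in I}a_l$. The anisotropy bound and the concavity of $1-e^{-y}$ give

$$
a_{\max}:=\max_ka_k\le b_l\le\min\{s^2a_l,\tfrac12\}.
$$

By sign symmetry, the $l$th block of $\bar\phi-\phi(0)$ is $d_l=\mathbb E\varphi_{\rm e}(X_l/\theta_l)$. Expression (5) gives

$$
\|d_l\|^2\le\frac{6(b_l+sa_l)^2}{p^2}\le\frac{12s^2a_l}{p^2}.
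$$

Centring does not affect the odd degrees, so $\|Z\|^2\ge a_{\max}+a(I)$.

For each $l$, set $I_l=I$ if $l\in I$, and otherwise obtain $I_l$ by replacing a random element of $I$ with $l$. Then $I_l$ is uniform among the $s$-element sets containing $l$, and $a(I_l)\le a_{\max}+a(I)$. Therefore

$$
1=\sum_la_l\,\mathbb E\frac{\mathbf 1\{l\in I\}}{a(I)}=\frac sp\sum_la_l\,\mathbb E\frac1{a(I_l)}\ge\frac sp\Big(\sum_la_l\Big)\mathbb E\|Z\|^{-2}.
$$

When $X_l=0$, the $l$th block of $Z$ equals $-d_l$. For any unit vector $h=\bigoplus_lh_l$, it follows that

$$
\cos^2(Z,h)\le2\sum_{l:X_l\ne0}\|h_l\|^2+2\|Z\|^{-2}\sum_l\|d_l\|^2.
$$

Taking expectations gives $\lambda_1\le2(s+1)/p+24s/p\le56\alpha/p$.

*Lower bound.* By monotonicity, we may assume $\alpha\le p$. Suppose that some data set has $\lambda:=\Lambda_+(\mathbf X,\alpha)<\alpha/(1000p)$. By Lemma 2.1, $\mathbb P(X=0)<1/2$. We may therefore rescale so that $1$ is a median of $\|X\|$. Let $B=\{\|X\|\le1\}$.

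Give variable $l$ bandwidth $t$ and all other variables bandwidth $\alpha t$, and let $t\to\infty$. Expressions (2) and (4) give

$$
\lambda\ge\mathbb E\frac{\alpha^2X_l^2}{\alpha^2X_l^2+\sum_{k\ne l}X_k^2}\ge\frac12\,\mathbb E\big[\min\{\alpha^2X_l^2,1\}\mathbf 1_B\big], \tag{9}
$$

where $0/0=0$. The fraction is at least $X_l^2/\|X\|^2$, so summing over $l$ gives $p\lambda\ge1/2$. Hence $\alpha>500$, and $s:=\lceil12p/\alpha\rceil$ satisfies $s\le13p/\alpha\le p$.

Put $\Psi_l=\mathbb E[1-e^{-X_l^2/2}]$. Then $\sum_l\Psi_l\ge\mathbb E[1-e^{-\|X\|^2/2}]\ge1/6$. If $I$ indexes the $s$ largest values of $\Psi_l$, we have

$$
\sum_{l\in I}\Psi_l\ge\frac s{6p}\ge\frac2\alpha.
$$

By Expression (9) and Markov's inequality, the event $B'=B\cap\{\sum_{l\in I}X_l^2<\alpha^{-2}\}$ has probability at least $1/2-2s\lambda\ge1/4$.

Now use bandwidth $1$ on $I$ and bandwidth $\alpha$ elsewhere. On $B'$ we have $\|\phi(X)-\phi(0)\|\le\sqrt2/\alpha$. Since $\lambda\le1/8$, Lemma 2.1 gives $\|\bar\phi-\phi(0)\|\le2/\alpha$. Thus $\|Z\|\le4/\alpha$ on $B'$.

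Let $h$ have blocks $\varphi(0)/\sqrt s$ on $I$ and zero blocks elsewhere. On $B'$,

$$
\langle Z,h\rangle=\frac1{\sqrt s}\sum_{l\in I}\big[\Psi_l-(1-e^{-X_l^2/2})\big]\ge\frac1{\sqrt s}\Big(\frac2\alpha-\frac1{2\alpha^2}\Big)\ge\frac1{\alpha\sqrt s}.
$$

It follows that $\lambda\ge1/(64s)\ge\alpha/(832p)$, which is a contradiction. ∎

**Corollary 4.1.1.** *For all $p\ge1$ and $0<\tau\le1/2$, we have $\alpha_+^*(p,\tau)=\Theta(\max\{1,\tau p\})$, with absolute implied constants.*

*Proof.* Theorem 4.1 and Expression (1) give $\alpha_+^*\ge\max\{1,\tau p/56\}$. For $\tau\le1/2000$, they also give $\alpha_+^*\le\max\{1,2000\tau p\}$. Theorem 3.2 gives the upper bound for the remaining thresholds. ∎

## 5. Products of Gaussian kernels

For the product kernel, the power of $p$ itself depends on the threshold. We first describe the curve that governs this dependence. We then construct data on which the curve cannot be exceeded, and show that no data set is asymptotically worse.

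### 5.1. The limiting curve

For $0<\rho<1$, there is a positive random variable $S$, called *standard $\rho$-stable*, such that

$$
\mathbb Ee^{-tS}=e^{-t^\rho}\qquad(t\ge0).
$$

For $\rho=1/2$, one may take $S=1/(2N^2)$ with $N$ standard normal [13, Chapter XIII]. If $S_1,\ldots,S_p$ are independent copies and $w_l\ge0$, then $\sum_lw_lS_l$ has the law of $(\sum_lw_l^\rho)^{1/\rho}S$.

Let $f=k_\times(X,0)$ and $\mu=e^{-L}$ with $L>0$. If the mean feature vector were $\mu\phi(0)$, the squared cosine in the direction $\phi(0)$ would be

$$
G_\mu(f):=\cos^2\big(\phi(X)-\mu\phi(0),\phi(0)\big)=\frac{(f-\mu)^2}{(f-\mu)^2+1-f^2}.
$$

With $b=\cosh L$, the denominator is $2\mu(b-f)$, and $b-\mu=\sinh L$. Hence

$$
2\mu\,G_\mu(f)=\frac{\sinh^2L}{b-f}-2\sinh L+b-f.
$$

For any random variable $f\in[0,1]$ with mean $\mu$, this gives

$$
\mathbb EG_\mu(f)=\frac{\sinh^2L}{2\mu}\Big(\mathbb E\frac1{b-f}-\frac1{b-\mu}\Big)=\sum_{j\ge2}\beta_j(L)\,(\mathbb Ef^j-\mu^j),\qquad \beta_j(L)=\frac{e^L\sinh^2L}{2\cosh^{j+1}L}. \tag{10}
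$$

The coefficients $\beta_j(L)$ are positive, which will allow us to compare data sets through their moments. For $1/2\le\rho\le1$, define

$$
g(\rho,L)=\sum_{j\ge2}\beta_j(L)\big(e^{-Lj^\rho}-e^{-Lj}\big),\qquad \ell(\rho)=\sup_{L>0}g(\rho,L).
$$

For $\rho<1$, the quantity $g(\rho,L)$ is the value of Expression (10) at $f=\exp(-L^{1/\rho}S)$. Finally, put

$$
\tau_0=\mathbb E\frac{N^2}{1+N^2}=1-\sqrt{2\pi e}\;\mathbb P(N>1)=0.3443\ldots
$$

**Proposition 5.1.** *The function $\ell$ is continuous and strictly decreasing on $[1/2,1]$, with $\ell(1/2)=\tau_0$, $\ell(1)=0$ and $\ell(\rho)=\Theta(1-\rho)$. Moreover, $g(\rho,L)<e^{-L}$ for all $\rho\in[1/2,1]$ and $L>0$.*

The proof is given in Appendix A.

### 5.2. Extremal data sets

We take independent symmetric variables whose squares are discretised stable variables. Before discretisation, changing the bandwidths only rescales the law of the weighted squared distance from the origin.

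**Theorem 5.2.** *For all $1/2\le\rho<1$, $p\ge1$ and $\alpha\ge1$,*

$$
\Lambda_\times(p,\alpha)\le\ell(\rho)+4\Big(\frac{\alpha^{2\rho}}p\Big)^{1/4}.
$$

*Proof.* Put $\varepsilon=\alpha^{2\rho}/p$. We may assume $\varepsilon\le1$.

**Step 1: Construction.** Let $q_\rho$ be the left-continuous quantile function of the standard $\rho$-stable law, with $q_\rho(0)=0$. Take uniform variables $U_l$ on $(0,1)$ and fair signs $\sigma_l$, all independent. For an integer $\nu\ge2$, define

$$
S_l=q_\rho(U_l),\qquad X_l=\sigma_l\sqrt{q_\rho(\lfloor\nu U_l\rfloor/\nu)}.
$$

Then $X$ is a uniform draw from a centred data set $\mathbf X^{(\nu)}$ of size $(2\nu)^p$. We have $X_l^2\le S_l$, and $X_l^2\to S_l$ almost surely as $\nu\to\infty$.

For bandwidths of anisotropy at most $\alpha$, write

$$
w_l=\frac1{2\theta_l^2},\qquad L=\sum_lw_l^\rho,\qquad Q=\sum_lw_lX_l^2,\qquad f=e^{-Q}.
$$

In this proof, $\mu$ denotes $\mathbb Ef$, so that $e^{-L}\le\mu<1$. The anisotropy bound gives $w_l^\rho\le\varepsilon L$.

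**Step 2: Reduction to one direction.** Define

$$
Z^\circ=\phi(X)-\mu\phi(0),\qquad d=\|\bar\phi-\mu\phi(0)\|,\qquad \pi_l=\mathbb E[w_lX_l^2/Q],
$$

again with $0/0=0$. We claim that

$$
\lambda_1\le\mathbb EG_\mu(f)+\max_l\sqrt{\pi_l}+\mathbb E\min\{1,d/\|Z^\circ\|\}. \tag{11}
$$

By Expression (3), the last term bounds the effect of replacing $Z$ with $Z^\circ$.

Let $W=\phi(X)-f\phi(0)$ be the component of $Z^\circ$ orthogonal to $\phi(0)$. Any unit vector $h$ lies in the span of $\phi(0)$ and some unit vector $h'\perp\phi(0)$. Therefore

$$
\cos^2(Z^\circ,h)\le G_\mu(f)+\cos^2(W,h').
$$

Put $\xi=(X_l/\theta_l)_l$, and let $(\xi',W')$ be an independent copy of $(\xi,W)$. For every $j\ge1$, the degree-$j$ components of $W$ and $W'$ have cosine $\cos^j(\xi,\xi')$. The Cauchy–Schwarz inequality thus gives $|\cos(W,W')|\le|\cos(\xi,\xi')|$. Bounding the operator norm by the Hilbert–Schmidt norm, and using the independent signs, we obtain

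$$
\big(\mathbb E\cos^2(W,h')\big)^2\le\mathbb E\cos^2(W,W')\le\mathbb E\cos^2(\xi,\xi')=\sum_l\pi_l^2\le\max_l\pi_l.
$$

This proves Expression (11).

**Step 3: The mean feature vector.** Put $\mu_l=\mathbb Ee^{-w_lX_l^2}$ and

$$
\chi_l=\|\mathbb E\varphi(\xi_l)\|^2=\mathbb Ee^{-w_l(X_l-Y_l)^2}.
$$

Then $\mu_l^2\le\chi_l\le1$, and independence gives

$$
d^2=\prod_l\chi_l-\prod_l\mu_l^2\le\sum_l(\chi_l-\mu_l^2).
$$

By symmetry, only the positive even degrees contribute to $\chi_l-\mu_l^2$. Expression (5) and $\xi_l^2\le2w_lS_l$ yield

$$
\chi_l-\mu_l^2\le\tfrac12\big(\mathbb E[1-e^{-2w_lS_l}]\big)^2\le2w_l^{2\rho}.
$$

Also, the signs used for $X_l$ and $Y_l$ differ with probability $1/2$, and then $(X_l-Y_l)^2\ge X_l^2+Y_l^2$. Hence $\chi_l\le(1+\mu_l^2)/2$. We conclude that

$$
d^2\le2\varepsilon L^2\qquad\text{and}\qquad d^2\le\prod_l\frac{1+\mu_l^2}2. \tag{12}
$$

**Step 4: All bandwidth scales.** Keep $p$ and $\alpha$ fixed. For each $\nu$, choose bandwidths of anisotropy at most $\alpha$ with $\lambda_1\ge\Lambda_\times(\mathbf X^{(\nu)},\alpha)-1/\nu$. Along a subsequence,

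$$
L\to L_*\in[0,\infty],\qquad w_l/L^{1/\rho}\to\omega_l.
$$

Here $\sum_l\omega_l^\rho=1$, and the anisotropy bound gives $0<\omega_l^\rho\le\varepsilon$. Almost surely, $Q/L^{1/\rho}\to S:=\sum_l\omega_lS_l$, and $S$ is standard $\rho$-stable. Bounded convergence and the usual Laplace representation of a self-normalised ratio give

$$
\pi_l\to\int_0^\infty\mathbb E[\omega_lS_le^{-tS}]\,dt=\omega_l^\rho\int_0^\infty\rho t^{\rho-1}e^{-t^\rho}\,dt=\omega_l^\rho\le\varepsilon.
$$

The second term of Expression (11) therefore has limit at most $\varepsilon^{1/4}$. It remains to bound the upper limits of the first and third terms by $\ell(\rho)$ and $3\varepsilon^{1/4}$, respectively.

Suppose first that $L_*>0$. The first term tends to $g(\rho,L_*)$ if $L_*$ is finite, and to zero otherwise. For the third term, we use $\|Z^\circ\|\ge1-\mu\to1-e^{-L_*}$.

- If $L_*\le\varepsilon^{-1/4}$, the first bound in Expression (12) gives an upper limit of at most
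$$
\frac{\sqrt{2\varepsilon}\,L_*}{1-e^{-L_*}}\le\sqrt{2\varepsilon}\,(1+L_*)\le3\varepsilon^{1/4}.
$$
- If $L_*>\varepsilon^{-1/4}$, put $u_l=\varepsilon^{-1/4}\omega_l^\rho\le1$, so that $\lim\mu_l\le e^{-u_l}$. The function $(1+e^{-2u})/2$ is log-convex, and checking the endpoints shows that it is at most $e^{-u/2}$ on $[0,1]$. The second bound in Expression (12) then gives an upper limit of at most
$$
\frac{\exp(-\varepsilon^{-1/4}/4)}{1-e^{-1}}\le\frac{4\varepsilon^{1/4}}{e-1}\le3\varepsilon^{1/4}.
$$

Now suppose that $L_*=0$. Almost surely, $\|Z^\circ\|^2\ge1-f^2\sim2L^{1/\rho}S$. Since $\rho\ge1/2$, eventually $d^2\le2\varepsilon L^{1/\rho}$. By the reverse Fatou lemma, the third term has upper limit at most

$$
\sqrt\varepsilon\;\mathbb ES^{-1/2}=\sqrt{\frac\varepsilon\pi}\int_0^\infty t^{-1/2}e^{-t^\rho}\,dt=2\sqrt{\frac\varepsilon\pi}\;\Gamma\Big(1+\frac1{2\rho}\Big)\le2\sqrt\varepsilon.
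$$

For the first term, note that $|f-\mu|\le\max\{Q,L\}$. Thus $(f-\mu)^2/(1-f^2)$ tends to zero if $\rho>1/2$, and has upper limit at most $1/(2S)$ if $\rho=1/2$. The first term accordingly has upper limit at most $0$, or at most $\mathbb E(1+2S)^{-1}=\tau_0=\ell(1/2)$. This completes the proof. ∎

The variables in the data sets of Theorems 4.1 and 5.2 are identically distributed, so standardising them does not affect either bound.

### 5.3. Stable random bandwidths

We now reverse the roles of the data and the bandwidths. The data are arbitrary, and the inverse squared bandwidths are drawn from a stable law.

**Theorem 5.3.** *Fix $1/2<\rho<1$ and $\gamma>1/(2\rho)$. Then*

$$
\liminf_{p\to\infty}\Lambda_\times(p,p^\gamma)\ge\ell(\rho).
$$

*Proof.* Fix $L>0$, and write $g=g(\rho,L)$, $\mu=e^{-L}$ and $a=2\rho\in(1,2)$. Proposition 5.1 gives $g<\min\{\mu,1/2\}$. It suffices to prove $\Lambda_\times(\mathbf X,p^\gamma)\ge g-o(1)$ uniformly over data sets. We may therefore assume

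$$
\Lambda_\times(\mathbf X,p^\gamma)\le g. \tag{13}
$$

Below, the constants $C$ and the $o(1)$ terms depend on $\rho$, $\gamma$ and $L$, but not on the data. We write $\|\cdot\|_a$ for the $\ell_a$ norm.

**Step 1: Every variable has small spread.** Lemma 2.1 gives $\mathbb P(X=0)\le g<\mu$. By continuity, we may rescale the data so that

$$
\mathbb Ee^{-\|X\|_a^a}=\mu. \tag{14}
$$

Put $q=(g+\mu)/2$ and $T=-\log(\mu-q)$. Expression (14) implies $\mathbb P(\|X\|_a^a\le T)\ge q$. Since $\|X\|\le\|X\|_a$, we also have $\mathbb P(\|X\|\le T^{1/a})\ge q$.

Apply Lemma 2.1 with all bandwidths equal to $t$. By Expression (13), for every $t>0$,

$$
\mathbb E\big[1-e^{-\|X\|^2/(2t^2)}\big]\le\|\bar\phi-\phi(0)\|\le C/t. \tag{15}
$$

Hence $A\le C$. Theorem 3.2 and Expression (13) force $p^\gamma<C_0\max\{1,A/M\}$. For large $p$, it follows that $M\le Cp^{-\gamma}$.

**Step 2: Two observations have almost disjoint supports.** Put $u_l=\min\{|X_l|,|Y_l|\}$ and $v_l=\max\{|X_l|,|Y_l|\}$. Expression (6) gives $\mathbb P(u_l>t)\le\min\{1,(3M/t)^2\}$. As $a<2$, integration yields

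$$
\mathbb E\|u\|_a^a\le CpM^a\le Cp^{1-a\gamma}=o(1).
$$

Since $v_l\le|X_l-Y_l|+u_l$, we have

$$
\big(\|X\|_a^a+\|Y\|_a^a\big)^{1/a}=\big(\|v\|_a^a+\|u\|_a^a\big)^{1/a}\le\|X-Y\|_a+2\|u\|_a.
$$

The function $t\mapsto e^{-t^a}$ is decreasing and Lipschitz on $[0,\infty)$. Together with Expression (14), this gives

$$
\mathbb Ee^{-\|X-Y\|_a^a}\le\mu^2+o(1). \tag{16}
$$

**Step 3: Drawing the bandwidths.** Put $\delta=(2\gamma-1/\rho)/3>0$. Take independent standard $\rho$-stable variables $S_l$, independent of $X$ and $Y$, and set

$$
\frac1{2\theta_l^2}=S_l+p^{-\delta}.
$$

The Laplace transform gives $\mathbb P(S_l>t)\le2t^{-\rho}$. Hence $\max_lS_l\le p^{1/\rho+\delta}$ with probability $1-o(1)$. On this event, the squared anisotropy is at most $p^{1/\rho+2\delta}+1$, which is below $p^{2\gamma}$ for large $p$.

From now on, $\mathbb E$ also averages over the bandwidths, while $\bar\phi$ and $\lambda_1$ are computed with the bandwidths held fixed. Since $\lambda_1\le1$, it is enough to prove $\mathbb E\lambda_1\ge g-o(1)$.

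**Step 4: Comparing moments.** Let $f=k_\times(X,0)$ and $f_0=\exp(-\sum_lS_lX_l^2)$. Expression (15) gives

$$
\mathbb E|f-f_0|\le\mathbb E\big[1-e^{-p^{-\delta}\|X\|^2}\big]=o(1).
$$

Conditioning on $X$ and applying Jensen's inequality to Expression (14), we find

$$
\mathbb Ef_0=\mu,\qquad \mathbb Ef_0^j=\mathbb Ee^{-j^\rho\|X\|_a^a}\ge\mu^{j^\rho}\quad(j\ge2).
$$

The coefficients in Expression (10) are positive, so $\mathbb EG_\mu(f_0)\ge g$. As $G_\mu$ is Lipschitz on $[0,1]$, we obtain $\mathbb EG_\mu(f)\ge g-o(1)$.

It remains to locate the mean feature vector. Averaging over the bandwidths gives $\mathbb Ek_\times(X,Y)\le\mathbb Ee^{-\|X-Y\|_a^a}$. By Expression (16),

$$
\mathbb E\|\bar\phi-\mu\phi(0)\|^2=\mathbb Ek_\times(X,Y)-2\mu\,\mathbb Ef+\mu^2=o(1).
$$

Finally, $\|\phi(X)-\mu\phi(0)\|\ge1-\mu$. Expressions (2) and (3) with $h=\phi(0)$ give

$$
\mathbb E\lambda_1\ge\mathbb EG_\mu(f)-\frac{\mathbb E\|\bar\phi-\mu\phi(0)\|}{1-\mu}\ge g-o(1).
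$$

Letting $p\to\infty$ and then taking the supremum over $L$ proves the theorem. ∎

### 5.4. The anisotropy exponent

**Theorem 5.4.** *For every fixed $1/2<\gamma<1$,*

$$
\lim_{p\to\infty}\Lambda_\times(p,p^\gamma)=\ell\Big(\frac1{2\gamma}\Big).
$$

*For $0<\tau\le\tau_0$, define $\gamma(\tau)=1/(2\ell^{-1}(\tau))$. Then, for fixed $\tau$ and $p\to\infty$,*

$$
\alpha_\times^*(p,\tau)=\begin{cases}p^{\gamma(\tau)+o(1)},&0<\tau\le\tau_0,\\[2pt] \Theta(p),&\tau_0<\tau\le1/2.\end{cases}
$$

*The exponent $\gamma(\tau)$ is continuous and strictly increasing, with $\gamma(\tau)=\frac12+\Theta(\tau)$ and $\gamma(\tau_0)=1$.*

*Proof.* Let $\rho$ increase to $1/(2\gamma)$ in Theorem 5.2 and decrease to $1/(2\gamma)$ in Theorem 5.3, in each case after letting $p\to\infty$. The continuity of $\ell$ gives the limit.

For $\tau<\tau_0$, the exponent follows from this limit, the strict monotonicity of $\ell$, and Expression (1). For $\tau=\tau_0$, the same argument gives the lower bound, and Theorem 3.2 gives the upper bound.

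For $\tau_0<\tau\le1/2$, Theorem 5.2 with $\rho=1/2$ and Theorem 3.2 give

$$
\Big(\frac{\tau-\tau_0}4\Big)^4p\le\alpha_\times^*(p,\tau)\le3C_0p.
$$

The properties of $\gamma(\tau)$ follow from Proposition 5.1. ∎

## 6. Consequences for common fuzzifier functions

Table 1 applies Corollary 4.1.1 and Theorem 5.4 to the thresholds given in [4]. These include the threshold of the complementary root fuzzifier $t_m(u)=1-(1-u)^{1/m}$ introduced there.

**Table 1.** Worst-case anisotropy as $p\to\infty$. In the last column, the number of clusters $c$ is fixed.

| Fuzzifier function | Threshold $\tau$ | Sum kernel | Product kernel |
|---|---|---|---|
| Power or exponential | $1/2$ | $\Theta(p)$ | $\Theta(p)$ |
| Quadratic | $1/4$ | $\Theta(p)$ | $p^{\gamma(1/4)+o(1)}$, with $\frac12<\gamma(1/4)<1$ |
| Complementary root, $c=2$ | $\frac12\log2$ | $\Theta(p)$ | $\Theta(p)$ |
| Complementary root, $c\ge3$ | $\frac12\log\frac c{c-1}$ | $\Theta(\max\{1,p/c\})$ | $p^{\gamma+o(1)}$, with $\gamma=\frac12+\Theta(1/c)$ and $\gamma<1$ |

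The two complementary root rows differ because $\frac12\log2=0.3465\ldots$ lies just above $\tau_0$, whereas $\frac12\log\frac32=0.2027\ldots$ lies below it. The quadratic row also covers the power fuzzifier with the common fixed choice $m=2$, for which $1/\kappa=1/4$.

The experiments in [4], which have at most 18 variables, found no consistent advantage for sums or for products. In the high-dimensional worst case, the two differ polynomially at every fixed $\tau<\tau_0$. Lowering a fixed threshold improves only the constant factor for the sum kernel, but below $\tau_0$ it improves the exponent for the product kernel. For neither kernel does any fixed positive threshold bring the requirement down to $O(\sqrt p)$.

## 7. Conclusion

We determined the anisotropy that spectral bandwidth selection requires in the worst case, for thresholds up to $1/2$. The answer is sharp up to constants for the sum kernel, and for the product kernel at fixed thresholds above $\tau_0$. For the product kernel at smaller fixed thresholds, it is sharp in the exponent. Every data set admits feasible bandwidths once $\alpha$ is a large enough multiple of $p$, so their existence at that level is not evidence of cluster structure.

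These results have several limitations. The guarantees show that feasible bandwidths exist, but not that gradient ascent finds them. The extremal data sets can have exponentially many observations and contain no planted clusters. The constants have not been optimised, so the bounds describe growth in $p$ and do not give values of $\alpha$ for small data sets. It remains open whether the $o(1)$ in the exponent can be removed. We also do not know the supremum of the thresholds that are attainable on every data set, which Theorem 3.2 and Proposition 3.3 place between $0.505$ and $0.6$.

## Appendix A. Proof of Proposition 5.1

Write $\mu=e^{-L}$ and $b=\cosh L$. The definition of $\beta_j$ gives

$$
\beta_j(L)\le\tanh^2L\le L^2\quad(j\ge2),\qquad \sum_{j\ge2}\beta_j(L)=\Big(\frac{1+\mu}{1+\mu^2}\Big)^2<\frac32. \tag{A.1}
$$

**The value at $\rho=1/2$.** Let $S=1/(2N^2)$ and $f=e^{-L^2S}$, so that $g(1/2,L)=\mathbb EG_\mu(f)$. As $L\to0$, we have $G_\mu(f)\to(1+2S)^{-1}$. Bounded convergence gives $\ell(1/2)\ge\tau_0$.

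For the reverse inequality, suppose first that $L\le\log2$. Since $bL^2\ge2(b-1)$, we have $be^{L^2S}-1\ge(b-1)(1+2S)$. Therefore

$$
\mathbb E\frac1{b-f}=\frac1b\Big(1+\mathbb E\frac1{be^{L^2S}-1}\Big)\le\frac1b\Big(1+\frac{\tau_0}{b-1}\Big).
$$

Substituting this into Expression (10) gives

$$
g(1/2,L)\le\tau_0+\tfrac12\big[\tau_0(e^L-1)-(1-\tau_0)\tanh L\big].
$$

The bracket is convex in $L\ge0$ and vanishes at $L=0$. At $L=\log2$, it equals $(8\tau_0-3)/5<0$. It is thus non-positive on $[0,\log2]$.

Now suppose that $L\ge\log2$, so that $\mu\le1/2$. We check that $\mu^{\sqrt j}-\mu^j<0.22$ for every $j\ge2$. For $j\ge5$, this difference is at most $2^{-\sqrt5}<0.22$. For $j=4$, it is at most $3/16$. For $j=2,3$, take $z=\mu^{\sqrt j}$ and $r=\sqrt j$ in

$$
z-z^r=\int_1^rz^t\log(1/z)\,dt\le\frac{\log r}e.
$$

Expression (A.1) now gives $g(1/2,L)<0.33<\tau_0$. Hence $\ell(1/2)=\tau_0$.

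**Continuity.** For $\rho>1/2$, Expression (A.1) and the bound $z^3e^{-z}\le2$ give

$$
\Big|\frac{\partial g}{\partial\rho}\Big|\le\sum_{j\ge2}L^3j^\rho e^{-Lj^\rho}\log j\le2\sum_{j\ge2}\frac{\log j}{j^{2\rho}},
$$

uniformly in $L$. So $\ell$ is locally Lipschitz on $(1/2,1]$. It is also non-increasing and, as a supremum of continuous functions, lower semicontinuous. These two properties give continuity at $1/2$.

**Strict monotonicity.** Fix $1/2<\rho<1$. The $j$th term of $g(\rho,L)$ is at most $L^2e^{-Lj^\rho}\le j^{-2\rho}$. By dominated convergence, the positive function $g(\rho,\cdot)$ is continuous and tends to zero as $L\to0$ and as $L\to\infty$. It therefore attains its supremum. Since $g$ is strictly decreasing in $\rho$ for each $L$, and $g(1,L)=0$, the function $\ell$ is strictly decreasing with $\ell(1)=0$.

**Order near $\rho=1$.** The Lipschitz bound on $[3/4,1]$ gives $\ell(\rho)=O(1-\rho)$. Keeping only the term $j=2$ at $L=1$ gives $\ell(\rho)\ge\beta_2(1)(e^{-2^\rho}-e^{-2})$, which has order $1-\rho$.

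**The bound $g<\mu$.** If $\mu>0.35$, then $g(\rho,L)\le\tau_0<\mu$. If $\mu\le0.35$, then Expression (A.1) gives $g(\rho,L)\le\frac32\mu^{\sqrt2}<\mu$, because $0.35^{\sqrt2-1}<2/3$. ∎
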